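\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}_2}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Zero-Sum Differential Games on the Wasserstein Space:\\
A Short Proof of the Viscosity Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-player zero-sum differential game of Moon and Ba\c{s}ar, in
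which the initial state and the target are random and the dynamics depend on the
law of the state. The control sets are compact, and the data are bounded,
continuous, and Lipschitz in the state, its law and the target. We give a short,
self-contained proof that the lower and upper value functions are the unique
viscosity solutions of their Hamilton--Jacobi--Isaacs equations, both on the
Wasserstein space $\cP$ and on the space $\cL$ of random variables. In
particular, the game has a value under the Isaacs condition. The proof compares a
subsolution and a supersolution through a third point, which is confined to a
compact set and is moved by one Euler step of the dynamics. The same argument
serves for both spaces. It applies to time-dependent data and to semicontinuous
sub- and supersolutions with no restriction on their growth.
\end{abstract}

\section{Introduction}

This paper concerns a two-player zero-sum differential game (ZSDG) with a random
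initial state, a random target, and dynamics of McKean--Vlasov type. Moon and
Ba\c{s}ar \cite{MB} characterized its lower and upper value functions as the
unique viscosity solutions of Hamilton--Jacobi--Isaacs (HJI) equations, and
deduced that the game has a value under the Isaacs condition. Our aim is a
simpler proof of this theorem. We keep the assumptions (H.1) and (H.2) of
\cite{MB}: the data are bounded, continuous, and Lipschitz in the state, its law
and the target, and the control sets are compact.

In finite dimensions, the characterization of the Elliott--Kalton values
\cite{EK} is due to Evans and Souganidis \cite{ES}. Viscosity solutions in
infinite dimensions go back to Crandall and Lions \cite{CL}. ZSDGs with a random
initial state were studied by Cardaliaguet and Quincampoix \cite{CQ}, and
stochastic games of McKean--Vlasov type by Cosso and Pham \cite{CP}. On $\cP$,
several notions of solution are in use. One may define solutions by lifting the
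equation to $\cL$ \cite{GMS,BZ}, or by sub- and superdifferentials
\cite{GT,Ji,BL2}. The definition in \cite{MB} uses only smooth test functions on
$\cP$. It asks less of a solution, so uniqueness is harder to prove; see the
discussion in \cite[Section 12.2]{Be}.

The central part of the theorem is the comparison principle. In \cite{MB} it is
stated for bounded Lipschitz functions and time-independent data. The proof on
$\cL$ doubles the variables, adds coercive weights, invokes Stegall's theorem
\cite{St}, and removes its parameters through iterated limits. The statement on
$\cP$ is then deduced from the law invariance of the value functions. That
deduction needs a further argument, because the test functions used on $\cL$ are
not functions of the law (Remark~\ref{rem:gap}).

Our first objective is a direct proof of comparison. We tie the subsolution and
the supersolution to a third point, which ranges over a compact set that the
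dynamics do not leave. The two viscosity inequalities select a pair of controls,
and one Euler step of the third point with these controls gives a contradiction.
There are no coercive weights and no iterated limits. Stegall's theorem is
replaced by an iteration that takes a few lines. Only values near a compact set
enter, so boundedness, Lipschitz continuity of the solutions, and time
independence of the data are not needed.

Our second objective is to let this one proof cover $\cP$. We replace the squared
distance by a single sup-convolution of it. This function is smooth, lies between
the squared distance and twice the squared distance, and satisfies the one
inequality that the Euler step requires (Lemma~\ref{lem:pen}). It is never sent to
a limit. On $\cL$ it is just $2\|y-y'\|^2$, so a reader interested only in $\cL$
can skip the proof of that lemma.

Several ingredients are borrowed. The dynamic programming principle (DPP) and the
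viscosity property follow the argument of \cite{ES}, in condensed form. The
iteration is that of Borwein and Preiss \cite{BP}, as extended by Li and Shi
\cite{LS}; it was used on $\cP$, with other gauge functions, in \cite{CGKPR,BEZ}.
The choice of controls is the extremal shift of Krasovskii and Subbotin \cite{KS}.
Two works are closest to ours. Gomoyunov and Plaksin \cite{GP}, following
Subbotin \cite{Su}, combine a smooth variational principle with a penalty towards
a compact set, in order to identify viscosity and minimax solutions of
path-dependent equations. Bertucci and Lions \cite{BL1} introduced the
Lasry--Lions regularization \cite{LL} of the squared Wasserstein distance, and
parts (i) and (ii) of Lemma~\ref{lem:pen} are essentially theirs. For their
comparison principle they let the regularization vanish, and they rely on an
entropy penalty made available by a diffusion term. What we add is part (iii) of
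that lemma, which allows the regularization to stay fixed, and the three-point
argument built on it.

Section~\ref{sec:problem} sets up the game. Section~\ref{sec:dpp} states the DPP,
Section~\ref{sec:hji} states the main results, and Section~\ref{sec:end} comments
on the scope of the method. The proofs are in five appendices; the comparison
principle is proved in Appendix~\ref{app:D}. No result of \cite{MB} is used.

\section{Problem Statement}\label{sec:problem}

We first introduce a notation that treats $\cP$ and $\cL$ together, and then
describe the game.

\subsection{Notation}

Let $(\Omega,\mathcal F,\Pb)$ be an atomless probability space, so that every
probability measure on $\R^n$ is the law $\Pb_x$ of some random variable $x$. Put
$\cL=L^2(\Omega;\R^n)$. Let $\cP$ be the set of probability measures on $\R^n$
with finite second moment, and let $W_1\le W_2$ be the Wasserstein distances. The
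space $(\cP,W_2)$ is complete \cite[Theorem 6.18]{Vi}. For $x\in\cL$ and
$\nu\in\cP$,
\begin{equation}\label{eq:W2}
W_2(\Pb_x,\nu)=\inf\{\|x-x'\|:\ \Pb_{x'}=\nu\}.
\end{equation}
Indeed, if $x$ takes finitely many values, any coupling can be realized by
constructing $x'$ separately on each level set of $x$. The general case follows
because both sides are $1$-Lipschitz in $x$.

The state and the target form a point $y=(x,z)$ of the Hilbert space
$\cH=\cL\times\cL$, whose inner product and norm are $\ip{\cdot}{\cdot}$ and
$\|\cdot\|$. Put $Q=[0,T]\times\cH$. We work in one of two \emph{settings}, each
given by an equivalence relation on $\cH$:
\begin{enumerate}
\item[(L)] $y\sim y'$ if $y=y'$;
\item[(P)] $y\sim y'$ if $\Pb_x=\Pb_{x'}$ and $\Pb_z=\Pb_{z'}$.
\end{enumerate}
A function is \emph{invariant} if it takes equal values at equivalent points.
Thus the invariant functions on $Q$ in setting (P) are the lifts of the functions
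on $[0,T]\times\cP\times\cP$. Define
\begin{equation}\label{eq:rho}
\rho(y,y')=\inf\{\|y-y''\|:\ y''\sim y'\}.
\end{equation}
In (L) this is $\|y-y'\|$. In (P) it is
$(W_2(\Pb_x,\Pb_{x'})^2+W_2(\Pb_z,\Pb_{z'})^2)^{1/2}$, by \eqref{eq:W2}. In both
settings $\rho$ is a complete pseudometric, and $\rho(y,0)=\|y\|$. On $Q$ we put
$\rho((t,y),(t',y'))^2=|t-t'|^2+\rho(y,y')^2$. Topological terms refer to $\rho$
unless the norm is mentioned. By \eqref{eq:rho}, an invariant function that is
continuous, or $C$-Lipschitz, for the norm has the same property for $\rho$.

A \emph{test function} is an invariant function $\phi:Q\to\R$ whose time
derivative $\partial_t\phi$ and Fr\'echet gradient $\nabla\phi\in\cH$ are bounded
and norm-continuous. In (P) these are the lifts of the continuously
differentiable functions in the sense of Lions, and the first component of
$\nabla\phi(t,y)$ is $\partial_{\nu_x}\phi(t,\Pb_x,\Pb_z)(x)$
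\cite[Chapter 5]{CD}. This is the class denoted by $\mathcal C^{1,1}$ in
\cite{MB}.

\subsection{Problem Formulation}

Let $U\subset\R^{m_1}$ and $V\subset\R^{m_2}$ be nonempty compact sets. The
following assumptions hold throughout.
\begin{enumerate}
\item[(H.1)] The function $f:[0,T]\times\R^n\times\cP\times U\times V\to\R^n$ is
bounded and is continuous in $(t,u,v)$. It is Lipschitz in
$(\xi,\nu)\in\R^n\times\cP$ for the Euclidean distance and $W_1$, uniformly in
$(t,u,v)$.
\item[(H.2)] The function $l:[0,T]\times\R^n\times\cP\times U\times V\to\R$ has
the same properties, and $m:\R^n\times\R^n\to\R$ is bounded and Lipschitz.
\end{enumerate}
For $y=(x,z)\in\cH$ define
\[
F(t,y,u,v)=\bigl(f(t,x,\Pb_x,u,v),\,0\bigr)\in\cH,\qquad
\ell(t,y,u,v)=\E\,l(t,x,\Pb_x,u,v).
\]
These maps are Lipschitz in $y$ for the norm and, by dominated convergence,
jointly norm-continuous. Fix $K>0$ that bounds $|f|$, $|l|$ and the Lipschitz
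constants of $f$ in $\xi$ and of $F$ and $\ell$ in $y$. In both settings,
\begin{equation}\label{eq:inv}
\begin{gathered}
y\sim y'\ \Longrightarrow\ y+hF(t,y,u,v)\sim y'+hF(t,y',u,v)\quad(h\in\R),\\
\ell(t,y,u,v)\ \text{ and }\ \|F(s,y,u,v)-F(t,y,u,v)\|\ \text{ are invariant in } y.
\end{gathered}
\end{equation}

Controls of the minimizing Player 1 and the maximizing Player 2 are measurable
functions $u:[t,T]\to U$ and $v:[t,T]\to V$. Given controls and $(t,y)\in Q$, the
Cauchy--Lipschitz theorem in $\cH$ gives a unique trajectory $y_s=(x_s,z)$ with
\[
\dot y_s=F(s,y_s,u(s),v(s)),\qquad y_t=y.
\]
The objective functional is
\[
J(t,y;u,v)=\int_t^T\ell(s,y_s,u(s),v(s))\dd s+G(y_T),
\]
where $G(y)=\E\,m(x,z)$ in (L) and $G(y)=\iint m\dd\Pb_x\dd\Pb_z$ in (P). The two
formulas agree when $x$ and $z$ are independent, as they are in the game of
\cite{MB}.

\begin{definition}
A \emph{nonanticipative strategy} of Player 1 is a map $\alpha$ from controls $v$
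to controls $u$ such that, for every $s$, if $v_1=v_2$ on $[t,s]$ then
$\alpha(v_1)=\alpha(v_2)$ on $[t,s]$. Strategies $\beta$ of Player 2 are defined
symmetrically. The lower and upper value functions are
\[
w^-(t,y)=\inf_\alpha\sup_v J(t,y;\alpha(v),v),\qquad
w^+(t,y)=\sup_\beta\inf_u J(t,y;u,\beta(u)).
\]
To distinguish the settings, we write $L,M$ for $w^-,w^+$ in (P), and
$\mathbb L,\mathbb M$ for $w^-,w^+$ in (L).
\end{definition}

\begin{remark}
One may instead take the joint law of $(x,z)$ as the state. Then $y\sim y'$ means
$\Pb_y=\Pb_{y'}$, $\rho$ is the distance $W_2$ on $\R^{2n}$, and
$G(y)=\E\,m(x,z)$. All proofs below apply unchanged, and the independence
hypothesis in Lemma~\ref{lem:law} and Corollary~\ref{cor:value} can be dropped.
\end{remark}

\section{Dynamic Programming Principles}\label{sec:dpp}

This section records the facts about the game that are needed for existence. They
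play no part in the comparison principle. The first is proved in
Appendix~\ref{app:A}.

\begin{lemma}\label{lem:law}
Assume (H.1) and (H.2). In either setting, $w^\pm$ are bounded, invariant, and
Lipschitz in $y$ uniformly in $t$. If $x$ and $z$ are independent, then
$L(t,y)=\mathbb L(t,y)$ and $M(t,y)=\mathbb M(t,y)$.
\end{lemma}

The second is the DPP, which is proved in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:dpp}
Assume (H.1) and (H.2). In either setting, for $0\le t<t+h\le T$ and $y\in\cH$,
\begin{equation}\label{eq:dpp}
w^-(t,y)=\inf_\alpha\sup_v\Bigl\{\int_t^{t+h}\ell(s,y_s,\alpha(v)(s),v(s))\dd s
+w^-(t+h,y_{t+h})\Bigr\},
\end{equation}
where controls and strategies are taken on $[t,t+h)$ and $y_s$ is driven by
$(\alpha(v),v)$. The analogous identity, with $\sup_\beta\inf_u$, holds for $w^+$.
Both functions are Lipschitz on $Q$.
\end{theorem}

\section{HJI Equations and Viscosity Solutions}\label{sec:hji}

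For $(t,y)\in Q$ and $p\in\cH$, the Hamiltonians are
\begin{align*}
H^-(t,y,p)&=\max_{v\in V}\min_{u\in U}\{\ip{p}{F(t,y,u,v)}+\ell(t,y,u,v)\},\\
H^+(t,y,p)&=\min_{u\in U}\max_{v\in V}\{\ip{p}{F(t,y,u,v)}+\ell(t,y,u,v)\}.
\end{align*}
The lower and upper HJI equations are
\begin{equation}\label{eq:hji}
\partial_tw+H^\mp(t,y,\nabla w)=0\quad(t<T),\qquad w(T,\cdot)=G.
\end{equation}
In (L) these are the lifted equations of \cite{MB}. In (P) they are the equations
of \cite{MB} on $[0,T]\times\cP\times\cP$, because for a test function $\phi$ and
$\nu_x=\Pb_x$,
\[
\ip{\nabla\phi}{F}+\ell=\int_{\R^n}\bigl[\partial_{\nu_x}\phi(\xi)\cdot
f(t,\xi,\nu_x,u,v)+l(t,\xi,\nu_x,u,v)\bigr]\dd\nu_x(\xi).
\]

\begin{definition}
Fix a setting, and let $H$ be $H^-$ or $H^+$. An invariant upper semicontinuous
function $w:Q\to\R$ is a \emph{viscosity subsolution} if $w(T,\cdot)\le G$ and
\[
\partial_t\phi(t,y)+H(t,y,\nabla\phi(t,y))\ge0
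\]
whenever $\phi$ is a test function and $w-\phi$ has a local maximum, relative to
$Q$, at a point $(t,y)$ with $t<T$. A \emph{viscosity supersolution} is defined
with lower semicontinuity, local minima, and both inequalities reversed. A
\emph{viscosity solution} is a function that is both.
\end{definition}

For continuous functions this is the definition in \cite{MB}. Existence is proved
in Appendix~\ref{app:C}.

\begin{theorem}\label{thm:exist}
Assume (H.1) and (H.2). In either setting, $w^-$ is a viscosity solution of the
lower HJI equation and $w^+$ is a viscosity solution of the upper one.
\end{theorem}

The main result is the comparison principle, which is proved in
Appendix~\ref{app:D}.

\begin{theorem}\label{thm:comp}
Assume (H.1) and (H.2). In either setting, let $w_1$ be a viscosity subsolution
and $w_2$ a viscosity supersolution of the same equation in \eqref{eq:hji}. Then
$w_1\le w_2$ on $Q$.
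\end{theorem}

This contains both parts of \cite[Theorem 4.2]{MB}, where $w_1,w_2$ are also
assumed bounded and Lipschitz, and $f,l$ independent of time.

\begin{remark}\label{rem:gap}
Setting (P) is not a special case of setting (L). A subsolution in (P) is tested
only against invariant functions, and $y\mapsto\|y-y'\|^2$ is in general not
invariant. The invariant function $\rho(\cdot,y')^2$ is in general not
differentiable. For example, if $n=1$ and
$\Pb_x=\nu=\frac12(\delta_{-1}+\delta_1)$, then $W_2(\Pb_{hx},\nu)^2=(1-|h|)^2$.
Lemma~\ref{lem:pen} supplies a substitute that is both invariant and smooth.
\end{remark}

The two corollaries below are proved in Appendix~\ref{app:E}.

\begin{corollary}\label{cor:unique}
Assume (H.1) and (H.2). On $[0,T]\times\cP\times\cP$, the functions $L$ and $M$
are the only viscosity solutions of the lower and upper HJI equations,
respectively. The same is true of $\mathbb L$ and $\mathbb M$ on
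$[0,T]\times\cL\times\cL$.
\end{corollary}

The \emph{Isaacs condition} is the identity $H^-=H^+$ on $Q\times\cH$. It suffices
to require it for $p$ that are functions of $x$, since $H^\pm$ do not change when
$p$ is replaced by $\E[p\,|\,x]$.

\begin{corollary}\label{cor:value}
Assume (H.1), (H.2) and the Isaacs condition. Then $L=M$ and
$\mathbb L=\mathbb M$, and in each setting the common value is the only viscosity
solution of the HJI equation. All four functions agree at $(t,x,z)$ when $x$ and
$z$ are independent.
\end{corollary}

\section{Concluding Remarks}\label{sec:end}

The comparison argument uses the special form of the dynamics twice. The drift is
a bounded Lipschitz function of the state, which keeps Euler steps inside a
compact set. It also maps equivalent states to equivalent states, which gives
Lemma~\ref{lem:pen}(iii). The argument does not cover diffusions, or controls that
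may depend arbitrarily on the realization of the initial state, since the Euler
steps then need not remain in a compact subset of $\cH$.

\appendix

\section{Proof of Lemma \ref{lem:law}}\label{app:A}

Fix the controls. The functional $J$ is bounded and, by Gronwall's inequality,
Lipschitz in $y$ for the norm, with constants independent of $t$ and the controls.

Let $\gamma_s:\R^n\to\R^n$ be the flow, started at time $t$, of the equation
$\dot\xi=f(s,\xi,\Pb_{x_s},u(s),v(s))$. Uniqueness for this equation gives
$x_s=\gamma_s(x)$. If $\Pb_{x'}=\Pb_x$, then $\gamma_s(x')$ has law $\Pb_{x_s}$,
so it is the state trajectory started from $x'$. Hence $J$ is invariant, and
therefore Lipschitz for $\rho$. If $x$ and $z$ are independent, so are
$\gamma_T(x)$ and $z$, and $J$ is then the same in both settings. All these
properties survive infima and suprema over controls and strategies. \qed

\section{Proof of Theorem \ref{thm:dpp}}\label{app:B}

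Exchanging the players and replacing $(l,m)$ by $(-l,-m)$ gives a game with lower
value $-w^+$ and lower Hamiltonian $-H^+(t,y,-p)$. Here and in
Appendices~\ref{app:C} and~\ref{app:D}, it is therefore enough to treat $w^-$ and
$H^-$.

Write a control as $v=v'\oplus v''$, with $v'$ on $[t,t+h)$ and $v''$ on
$[t+h,T]$. Nonanticipative strategies on $[t,T]$ are exactly the maps
\[
\alpha(v'\oplus v'')=\alpha'(v')\oplus\alpha''_{v'}(v''),
\]
where $\alpha'$ is a nonanticipative strategy on $[t,t+h)$ and $(\alpha''_{v'})$
is an arbitrary family, indexed by $v'$, of nonanticipative strategies on
$[t+h,T]$. Consequently
\[
w^-(t,y)=\inf_{\alpha'}\inf_{(\alpha''_{v'})}\sup_{v'}
\Bigl\{\int_t^{t+h}\ell\dd s+\sup_{v''}J(t+h,y_{t+h};\alpha''_{v'}(v''),v'')\Bigr\},
\]
where the integral and $y_{t+h}$ depend only on $\alpha'$ and $v'$. The members of
the family can be chosen separately for each $v'$, so the second infimum moves
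inside the braces. This gives \eqref{eq:dpp}. Since $|\ell|\le K$ and
$\|y_{t+h}-y\|\le Kh$, \eqref{eq:dpp} and Lemma~\ref{lem:law} yield
$|w^-(t,y)-w^-(t+h,y)|\le Ch$. \qed

\section{Proof of Theorem \ref{thm:exist}}\label{app:C}

The terminal condition is clear, and $w^-$ is continuous. Fix a test function
$\phi$ and a point $(t,y)$ with $t<T$. Put
\[
k(u,v)=\partial_t\phi(t,y)+\ip{\nabla\phi(t,y)}{F(t,y,u,v)}+\ell(t,y,u,v),
\qquad k^*=\max_v\min_u k(u,v).
\]
Since $\|y_s-y\|\le K(s-t)$ and $U\times V$ is compact, we have, uniformly in the
controls,
\begin{equation}\label{eq:exp}
\int_t^{t+h}\ell\dd s+\phi(t+h,y_{t+h})-\phi(t,y)
=\int_t^{t+h}k(u(s),v(s))\dd s+o(h).
\end{equation}
Moreover,
\begin{equation}\label{eq:static}
\inf_\alpha\sup_v\int_t^{t+h}k(\alpha(v)(s),v(s))\dd s=hk^*.
\end{equation}
For ``$\ge$'', take $v$ constant and equal to a maximizer in the definition of
$k^*$. For ``$\le$'', fix $\delta>0$ and a dense sequence in $U$, and let
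$\eta(v)$ be its first term $u$ with $k(u,v)<k^*+\delta$. The map $\eta$ is Borel,
and we take $\alpha(v)(s)=\eta(v(s))$.

If $w^--\phi$ has a local maximum at $(t,y)$, then
\eqref{eq:dpp}, \eqref{eq:exp} and \eqref{eq:static} give $0\le hk^*+o(h)$, so
$k^*\ge0$. At a local minimum they give $k^*\le0$. These are the two viscosity
inequalities. \qed

\section{Proof of Theorem \ref{thm:comp}}\label{app:D}

We need two lemmas. The first produces maximum points; it is the iteration of
\cite{BP,LS}.

\begin{lemma}\label{lem:var}
Let $(E,\rho)$ be a nonempty complete pseudometric space. Let
$\Gamma:E\times E\to\R$ be bounded, continuous in its first argument and zero on
the diagonal, with $\Gamma\ge\rho^2$. If $\Phi:E\to\R$ is upper semicontinuous and
bounded above, and $\epsilon>0$, then there are $\theta_1,\theta_2,\ldots\in E$
such that $\Phi-\epsilon\sum_{j\ge1}2^{-j}\Gamma(\cdot,\theta_j)$ attains its
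maximum on $E$.
\end{lemma}

\begin{proof}
Put $\Phi_1=\Phi$. Choose $\theta_j$ with $\Phi_j(\theta_j)\ge\sup\Phi_j-4^{-j}$,
and put $\Phi_{j+1}=\Phi_j-\epsilon2^{-j}\Gamma(\cdot,\theta_j)$. Since
$\Phi_{j+1}(\theta_j)=\Phi_j(\theta_j)$,
\[
\Phi_{j+1}(\theta_{j+1})\ge\Phi_j(\theta_j)-4^{-j-1}
\ge\Phi_j(\theta_{j+1})-2\cdot4^{-j}.
\]
Thus $\epsilon\rho(\theta_{j+1},\theta_j)^2\le2^{1-j}$, and $(\theta_j)$
converges. The $\Phi_j$ converge uniformly to an upper semicontinuous function,
for which $(\theta_j)$ is a maximizing sequence. Its limit is a maximum point.
\end{proof}

The second lemma provides the penalty. Following \cite{LL,BL1}, define
\[
d(y,y')=\sup_{\zeta\in\cH}\bigl\{\rho(\zeta,y')^2-2\|\zeta-y\|^2\bigr\}.
\]
In (L) we have $d(y,y')=2\|y-y'\|^2$, and the lemma is immediate. We write
$\nabla d$ for the gradient in the first argument.

\begin{lemma}\label{lem:pen}
In either setting, the following hold.
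\begin{enumerate}[(i)]
\item The function $d$ is invariant in each argument and lower semicontinuous, and
$\rho^2\le d\le2\rho^2$.
\item The function $d(\cdot,y')$ is Fr\'echet differentiable, its gradient is
$12$-Lipschitz, and $\|\nabla d(y,y')\|\le4\rho(y,y')$.
\item Let $B=F(t,\cdot,u,v)$ for fixed $t,u,v$. Then, as $h\downarrow0$,
\[
d(y,y'+hB(y'))\le d(y,y')-h\ip{\nabla d(y,y')}{B(y)}+60Kh\,\rho(y,y')^2+O(h^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Optimizing first over the class of $\zeta$ gives
$d(y,y')=\sup_\zeta\{\rho(\zeta,y')^2-2\rho(y,\zeta)^2\}$, a supremum of
continuous invariant functions. The lower bound comes from $\zeta=y$, and the upper
bound from $\rho(\zeta,y')^2\le2\rho(y,\zeta)^2+2\rho(y,y')^2$.

(ii) Fix $y'$ and write $d(y)=d(y,y')$. The function $d(y)+2\|y\|^2$ is a supremum
of affine functions, so it is convex. On the other hand,
\[
d(y)-2\|y\|^2=\sup_\zeta\Bigl\{\inf_{y''\sim y'}
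\bigl(\|y''\|^2-2\ip{\zeta}{y''}\bigr)-\|\zeta-2y\|^2\Bigr\}
\]
is concave, because the expression in braces is jointly concave in $(\zeta,y)$.
Both functions are locally bounded, so they have a subgradient and a supergradient,
respectively, at each $y$. Hence there are $p_\pm\in\cH$ with
\[
\ip{p_-}{e}-2\|e\|^2\le d(y+e)-d(y)\le\ip{p_+}{e}+2\|e\|^2\qquad(e\in\cH).
\]
This forces $p_-=p_+=\nabla d(y)$. Applying these bounds three times gives
\[
\ip{\nabla d(y+e)-\nabla d(y)}{e'}\le2(\|e\|^2+\|e'\|^2+\|e+e'\|^2),
\]
and $\|e'\|=\|e\|$ yields the Lipschitz constant. Taking $e=-\nabla d(y)/4$ in the
upper bound and using $d\ge0$ gives $\|\nabla d\|^2\le8d\le16\rho^2$.

(iii) Let $\kappa=Kh\le1/17$. By the contraction principle, $g=I+hB$ is a
bijection of $\cH$. Put $\tilde y=g^{-1}(y)=y-hB(y)+O(h^2)$. For $\zeta\in\cH$ put
$a=\rho(\zeta,y')$ and $c=\|\zeta-\tilde y\|$. By \eqref{eq:inv}, $g$ preserves
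$\sim$, so $\rho(g(\zeta),g(y'))\le(1+\kappa)a$. Also
$\|g(\zeta)-y\|\ge(1-\kappa)c$. Therefore
\begin{align*}
\rho(g(\zeta),g(y'))^2-2\|g(\zeta)-y\|^2
&\le(1+3\kappa)a^2-(2-4\kappa)c^2\\
&=(1-17\kappa)(a^2-2c^2)+20\kappa\bigl(a^2-\tfrac32c^2\bigr)\\
&\le d(\tilde y,y')+60\kappa\,\rho(\tilde y,y')^2.
\end{align*}
The last line uses the definition of $d$, and
$a^2\le(c+\rho(\tilde y,y'))^2\le\frac32c^2+3\rho(\tilde y,y')^2$. The supremum of
the left side over $\zeta$ is $d(y,g(y'))$. Expanding $d(\tilde y,y')$ about $y$
by (ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
We treat $H^-$. Fix $r_0=(t_0,x_0,z_0)\in Q$ and $\sigma>0$. It suffices to show
that $(w_1-w_2)(r_0)\le\sigma T$.

\medskip\noindent\emph{Step 1: a compact set.}
Let $R$ consist of the points $(t,\gamma(x_0),z_0)\in Q$, where
$\gamma:\R^n\to\R^n$ is $e^{Kt}$-Lipschitz and $|\gamma(\xi)-\xi|\le Kt$ for all
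$\xi$. It contains $r_0$. It is norm-compact, by the Arzel\`a--Ascoli theorem and
bounded convergence. Since $f$ is bounded by $K$ and $K$-Lipschitz in $\xi$,
\begin{equation}\label{eq:euler}
(t,y)\in R,\quad 0\le h\le T-t\quad\Longrightarrow\quad
(t+h,\,y+hF(t,y,u,v))\in R.
\end{equation}
By semicontinuity and compactness, $w_1$ and $-w_2$ are bounded above on some
closed bounded neighborhood $N$ of $R$ in $Q$. Let $S$ be the maximum of
$w_1-w_2+\sigma t$ on $R$. We suppose that $S>\sigma T$ and derive a
contradiction.

\medskip\noindent\emph{Step 2: three points.}
For $\epsilon\in(0,1)$, use compactness to choose $\tau\in(0,\epsilon]$ such that
\begin{equation}\label{eq:tau}
\|F(s,y,u,v)-F(t,y,u,v)\|+|\ell(s,y,u,v)-\ell(t,y,u,v)|\le\epsilon
\end{equation}
for all $(t,y)\in R$, $|s-t|\le\tau$ and $(u,v)\in U\times V$. For
$q_i=(t_i,y_i)\in N$ and $r=(t,y)\in R$ put
\begin{gather*}
\Lambda(q_i,r)=\frac{(t_i-t)^2}{\tau^2}+\frac{d(y_i,y)}{\epsilon^2}
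\ \ge\ \frac{\rho(q_i,r)^2}{\epsilon^2},\\
\Phi(q_1,q_2,r)=w_1(q_1)-w_2(q_2)+\sigma t-\Lambda(q_1,r)-\Lambda(q_2,r).
\end{gather*}
Apply Lemma~\ref{lem:var} on $E=N\times N\times R$, taking for $\Gamma$ the sum
over the three components of $(t-t')^2+d(y,y')$. We obtain a function
$\psi=\epsilon\sum_j2^{-j}\Gamma(\cdot,\theta_j)$ and a maximum point of
$\Phi-\psi$, which we denote from now on by $(q_1,q_2,r)$. By
Lemma~\ref{lem:pen}, $\psi$ is invariant and continuously differentiable on $Q^3$,
and $\psi$ and its first derivatives are $O(\epsilon)$ on bounded sets.

Since $\sup\Phi\ge S$,
\begin{equation}\label{eq:near}
S-O(\epsilon)+\Lambda(q_1,r)+\Lambda(q_2,r)\le w_1(q_1)-w_2(q_2)+\sigma t.
\end{equation}
The right side is bounded above, so $\rho(q_i,r)=O(\epsilon)$. Along a sequence
$\epsilon\to0$, the three points thus converge to one point $r_*=(t_*,y_*)\in R$.
The upper limit of the right side of \eqref{eq:near} is at most
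$(w_1-w_2)(r_*)+\sigma t_*\le S$. It follows that $\Lambda(q_i,r)\to0$ and that
$(w_1-w_2)(r_*)+\sigma t_*=S>\sigma T$. Because $w_1\le G\le w_2$ at time $T$, we
have $t_*<T$. Hence, for small $\epsilon$ in the sequence, $q_1$ and $q_2$ are
interior to $N$, all three times are less than $T$, and
\begin{equation}\label{eq:close}
|t_i-t|\le\tau,\qquad \rho(y_i,y)=o(\epsilon).
\end{equation}
The invariant functions in \eqref{eq:inv} are Lipschitz for $\rho$, so
\eqref{eq:tau} and \eqref{eq:close} give, uniformly in $(u,v)$,
\begin{equation}\label{eq:freeze}
\|F(t_i,y_i,u,v)-F(t,y_i,u,v)\|+|\ell(q_i,u,v)-\ell(r,u,v)|=O(\epsilon).
\end{equation}

\medskip\noindent\emph{Step 3: choice of the controls.}
Test $w_1$ at $q_1$ with $\Lambda(\cdot,r)+\psi(\cdot,q_2,r)$, and test $w_2$ at
$q_2$ with $-\Lambda(\cdot,r)-\psi(q_1,\cdot,r)$. These become test functions
after multiplication by a smooth compactly supported function of the squared norm
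that equals $1$ on $N$. With
\[
A_i(u,v)=\frac{2(t_i-t)}{\tau^2}
+\frac{\ip{\nabla d(y_i,y)}{F(t_i,y_i,u,v)}}{\epsilon^2},
\]
the viscosity inequalities read
\[
\max_v\min_u\{A_1+\ell(q_1,u,v)\}\ge-O(\epsilon),\qquad
\max_v\min_u\{-A_2+\ell(q_2,u,v)\}\le O(\epsilon).
\]
Choose $v$ to attain the first maximum, and then $u$ to attain the second minimum
for this $v$. Subtracting and using \eqref{eq:freeze}, we find
\begin{equation}\label{eq:A}
A_1(u,v)+A_2(u,v)\ge-O(\epsilon).
\end{equation}

\medskip\noindent\emph{Step 4: one Euler step.}
With these controls, let $r_h=(t+h,\,y+hF(t,y,u,v))$. By \eqref{eq:euler},
$r_h\in R$ for small $h>0$. Lemma~\ref{lem:pen}(ii), (iii) and \eqref{eq:freeze}
give
\[
\limsup_{h\downarrow0}\frac{\Lambda(q_i,r_h)-\Lambda(q_i,r)}{h}
\le-A_i(u,v)+\frac{4\rho(y_i,y)\,O(\epsilon)+60K\rho(y_i,y)^2}{\epsilon^2}.
\]
By \eqref{eq:close}, the last fraction is $o(1)$ as $\epsilon\to0$. The value of
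$\Phi-\psi$ at $(q_1,q_2,r_h)$ does not exceed its value at $(q_1,q_2,r)$.
Dividing this inequality by $h$, letting $h\downarrow0$ and using \eqref{eq:A}, we
obtain
\[
\sigma\le-A_1(u,v)-A_2(u,v)+o(1)\le o(1).
\]
This is false for small $\epsilon$. Hence $(w_1-w_2)(r_0)\le S\le\sigma T$.
\end{proof}

\section{Proof of Corollaries \ref{cor:unique} and \ref{cor:value}}\label{app:E}

By Theorem~\ref{thm:exist}, each value function solves its equation. Any other
solution lies both below and above it, by Theorem~\ref{thm:comp}. This proves
Corollary~\ref{cor:unique}. Under the Isaacs condition the lower and upper
equations coincide, so $w^-=w^+$ in each setting. The last assertion of
Corollary~\ref{cor:value} follows from Lemma~\ref{lem:law}. \qed

\end{document}
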